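# Exact constants in moment inequalities for multilinear forms of high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best constant in the comparison of the $t$th and second moments of homogeneous multilinear forms of order $m$. The coefficients are arbitrary, and the variables are independent and symmetric, with unit variances and $t$th absolute moments at most $b$. For every real $t>2$ and every $b>1$, apart from one value of $b$ when $t>4$, we find this constant for all $m\ge m_0(t,b)$. It is the supremum, over the number of variables, of the explicit constants for forms with equal coefficients. For $t=4$ we find it for all $m$. We also show that, for each $t>2$ and all sufficiently large orders, Hermite polynomials are extremal in Wiener chaos and Krawtchouk polynomials are extremal on each biased discrete cube. The thresholds on the order are not made explicit.

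## 1. Introduction

Exact moment inequalities for sums of independent random variables (r.v.'s) are now well understood. The best Khintchine constants were found by Haagerup (1981). For Rosenthal's inequality see Utev (1985), Figiel et al. (1997), Ibragimov and Sharakhmetov (1997), Pinelis (2015) and Chen et al. (2027). For multilinear forms, the basic estimate is the following consequence of hypercontractivity (see Bonami (1970) and Kwapień and Woyczyński (1992)).

**Theorem 1.** Let $t>2$, and let $X_1,\dots,X_n$ be independent symmetric r.v.'s with $EX_i^2=1$ and $E|X_i|^t\le b$. Then, for all real coefficients $a_I$ indexed by the $m$-subsets of $\{1,\dots,n\}$,
$$E\Big|\sum_{|I|=m}a_I\prod_{i\in I}X_i\Big|^t\le K\Big(\sum_{|I|=m}a_I^2\Big)^{t/2},\tag{1}$$
where $K=C(t,b)^m$.

Ibragimov, Sharakhmetov and Cecen (1999) maximized the left side of (1) over the laws of the $X_i$ for the form $\sum_{i<j}X_iX_j$. De la Peña, Ibragimov and Sharakhmetov (2003) treated extremal laws for forms of higher order. To obtain the best $K$ one must also maximize over the coefficients. It is natural to ask whether forms with equal coefficients are the worst ones.

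Earlier work on the coefficients concerns mainly Gaussian and Rademacher variables. Janson (1997) asked whether Hermite polynomials maximize the ratio of the $L_t$ and $L_2$ norms on a Wiener chaos, as they do for even $t$. Larsson-Cohn (2002) found the asymptotics of their norms. For $t<2$ they need not be extremal, and Galatan (2026) determined the supremum for $1\le t<2$. On the unbiased cube, Krawtchouk polynomials are extremal for $t=4$ (Aaronson (2018)) and nearly extremal for $t>2$ (Kirshner and Samorodnitsky (2021)).

We prove that equal coefficients give the exact constant in (1) in all sufficiently high orders, for every real $t>2$ and all $b>1$ with at most one exception. We also answer Janson's question affirmatively for every $t>2$ in all sufficiently high orders. Both results include the range $2<t<3$, where $|x|^{t-2}$ is not convex.

The proofs rest on a dichotomy. Hypercontractivity limits the growth of the best constant from one order to the next. If this limit is nearly attained, the stationarity equations determine the extremal forms exactly. Otherwise a fixed factor is lost, and this can happen only finitely often.

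## 2. Main results

Let $t>2$ and $b>1$. Denote by $K_m(t,b)$ the least $K$ for which (1) holds for all $n$, all coefficients and all admissible laws. Set
$$S_{m,n}(X)=\sum_{1\le i_1<\dots<i_m\le n}X_{i_1}\cdots X_{i_m},\qquad S_{0,n}=1.$$
Let $\varepsilon_i$ be independent Rademacher r.v.'s. Let $U_i$ be independent copies of $U$, where
$$P(U=\pm p^{-1/2})=p/2,\qquad P(U=0)=1-p,\qquad p=b^{-2/(t-2)}.$$
Define
$$B_{m,n}(t,b)=\binom nm^{-t/2}\sum_{j=0}^m\binom nj(b-1)^jE|S_{m-j,n-j}(\varepsilon)|^t,\qquad 2<t\le4,$$
$$B_{m,n}(t,b)=\binom nm^{-t/2}E|S_{m,n}(U)|^t,\qquad t>4.$$
For $m=2$ these are the normalized bounds (2) and (6) of Ibragimov, Sharakhmetov and Cecen (1999).

Let $\gamma$ be a standard normal r.v., and let $h_m$ be the Hermite polynomial of degree $m$ with $Eh_m(\gamma)^2=1$. Finally, put
$$b_1=1,\qquad b_2=(t-1)^{t/(t-2)}\qquad(2<t<4),$$
$$b_1=\Big(\frac{3(t-1)}{t-3}\Big)^{(t-2)/2},\qquad b_2=(t-1)^{t(t-2)/4}\qquad(t>4).$$

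**Theorem 2.** Let $t>2$, $t\ne4$, $b>1$ and $b\ne b_1$. There is $m_0=m_0(t,b)$ such that, for $m\ge m_0$,
$$K_m(t,b)=\sup_{n\ge m}B_{m,n}(t,b).\tag{2}$$
More precisely:

(i) If $b<b_1$ and $m\ge m_0$, then $K_m(t,b)=E|h_m(\gamma)|^t$.

(ii) If $b_1<b<b_2$ and $m\ge m_0$, the supremum in (2) is attained at a finite $n$. As $m\to\infty$, one has $m/n\to y$ and $K_m(t,b)^{1/t}\asymp m^{-1/4}\kappa^{m/2}$. The constants $\kappa$ and $y\in(0,1)$ are defined in (4) and (6).

(iii) If $b\ge b_2$, then $K_m(t,b)=B_{m,m}(t,b)=b^m$ for all $m$.

**Theorem 3.** For $t=4$, relation (2) holds for all $m\ge1$ and $b>1$, and
$$K_m(4,b)=\max(b^m,\mu_m),\qquad \mu_m=\sum_{l=0}^m\binom ml^2\binom{2l}l .$$

This is the sharp form, for homogeneous forms, of Bonami's lemma $K_m(4,b)\le\max(b,9)^m$. The constant $\mu_m$ is classical in the Rademacher and Gaussian cases (see Janson (1997) and O'Donnell (2014, Chapter 9)).

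Let $G_m$ be the supremum of $\|F\|_t/\|F\|_2$ over the $m$th real Wiener chaos. Set
$$c_t=2\Big(\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^td\theta\Big)^{2/t}>1 .$$

**Theorem 4.** For all $t>2$ and $m\ge1$,
$$G_m^2\le\max\Big(\|h_m(\gamma)\|_t^2,\ \frac{t-1}{c_t}\,G_{m-1}^2\Big).\tag{3}$$
Consequently, $G_m=\|h_m(\gamma)\|_t$ for all $m\ge m_0(t)$.

**Theorem 5.** Let $t>2$, and let $X_i$ be independent standardized Bernoulli r.v.'s with parameter $\alpha\in(0,1)$, $\alpha\ne1/2$. For $m\ge m_0(t,\alpha)$, the supremum of $\|F\|_t/\|F\|_2$ over homogeneous multilinear forms of order $m$ in any number of the $X_i$ is attained. Up to relabelling, every maximizer is a multiple of a Krawtchouk polynomial $S_{m,n}(X)$.

<u>Remark.</u> For $t\ne4$ and $b<b_2$, we do not prove (2) for small $m$, in particular for $m=2$. The value $b=b_1$ is also not covered.

## 3. Preliminaries

A *model* is a measure space $(\Omega,\nu)$ with finitely many points, together with two functions $e$ and $Y$ on it. We use three models.

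- (M1), for $2<t\le4$: there are three points, of masses $1/2$, $1/2$, $b-1$, with $e=(1,1,0)$ and $Y=(1,-1,1)$.
- (M2), for $t>4$: $\nu$ is the law of $U$, $e=1$ and $Y=U$.
- (M3): $\nu$ is the Bernoulli law of Theorem 5, $e=1$ and $Y=X_1$.

A *form of order $m$* is a function on $\Omega^n$ of the type
$$F=\sum_{|I|=m}a_I\prod_{i\in I}Y(\omega_i)\prod_{i\notin I}e(\omega_i).$$
We write $S_{m,n}$ for the form with all $a_I=1$. We write $\|\cdot\|$ for the $L_t$ norm and put $[F]=(\sum a_I^2)^{1/2}$. Since $\|e\|=1$, unused variables do not affect $\|F\|$. In (M1) and (M2), $\|ze+xY\|$ is even in $x$, so changing the sign of $Y$ in one variable preserves $\|F\|$.

Let $J_m=\sup\|F\|/[F]$, over nonzero forms of order $m$ in any number of variables.

**Lemma 1.** For fixed coefficients, the supremum of the left side of (1) over admissible laws equals $\|F\|^t$ in (M1) or (M2). Hence $K_m(t,b)=J_m^t$ and $B_{m,n}(t,b)=\|S_{m,n}\|^t/[S_{m,n}]^t$.

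Proof. Every admissible $X$ satisfies $E|z+xX|^t\le\|ze+xY\|^t$ for all real $z,x$. For $t=4$ this follows by expansion. For other $t$ it is Lemmas 1 and 3 of Ibragimov, Sharakhmetov and Cecen (1999). Applying it to one variable at a time gives the upper bound.

In (M2), equality holds for $X=U$. In (M1), let $|X|=R$ with probability $(b-1)R^{-t}$, and otherwise let $|X|$ be the constant for which $EX^2=1$. For large $R$ this law is admissible. As $R\to\infty$, $E|z+xX|^t/\|ze+xY\|^t\to1$ uniformly in $(z,x)\ne0$. Iterating gives the lower bound. ∎

In each model, $g(x)=\|e+xY\|^t$ is of class $C^2$, and $g(x)=1+\binom t2x^2+o(x^2)$ as $x\to0$. Thus
$$\kappa=\sup_{x\ne0}\frac{\|e+xY\|^2-1}{x^2}\tag{4}$$
is finite. Let $f_0,f_1$ be functions of the other variables, and put $r=(f_0^2+\kappa f_1^2)^{1/2}$. Bonami's tensorization argument, that is, (4) followed by Minkowski's inequality, gives
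$$\|f_0e+f_1Y\|^2\le\|r\|^2\le\|f_0\|^2+\kappa\|f_1\|^2.\tag{5}$$
Induction on the number of variables yields $J_m^2\le\kappa J_{m-1}^2$. So the sequence
$$j_m=J_m^2/\kappa^m$$
is nonincreasing, with $j_0=1$.

Set
$$D(z,x)=(z^2+\kappa x^2)^{t/2}-\|ze+xY\|^t,\qquad W(z,x)=\frac{D(z,x)}{x^2(z^2+\kappa x^2)^{t/2-1}}.$$
The function $W$ is nonnegative and homogeneous of degree zero. It extends continuously to $\mathbf R^2\setminus\{0\}$, with $W(z,0)=\frac t2(\kappa-t+1)$.

Suppose that $W$ vanishes exactly on the lines $x=\xi z$, $\xi\in Z$. We call the model *flat* if $Z=\{0\}$. We call it *regular* if there is $x_*\ne0$ with $\partial_x^2D(1,x_*)>0$ such that $Z=\{\pm x_*\}$ in (M1) or (M2), or $Z=\{x_*\}$ in (M3). In both cases $\kappa>\|Y\|^2$, because $W(0,1)>0$. Put
$$y=\frac{\kappa x_*^2}{1+\kappa x_*^2},\tag{6}$$
with $y=0$ in the flat case.

To classify the models, let
$$q=t-2,\qquad \psi(s)=\tfrac12\big(|1+\sqrt s|^t+|1-\sqrt s|^t\big),\qquad \chi(s)=\big(\tfrac2t\psi'(s)\big)^{2/q}.$$

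**Lemma 2.** The function $\chi$ is $C^1$ on $[0,\infty)$, with $\chi(0)=(t-1)^{2/q}$ and $\chi'(0)=\chi(0)(t-3)/3$. Also $\chi(s)-s\to t-1$ as $s\to\infty$. If $2<t<4$, then $\chi'<1$. If $t>4$, then $\chi$ is strictly concave.

Proof. We have $\chi=\Theta^{2/q}$ on $[0,1]$ and $\chi(s)=s\,\Xi(1/s)^{2/q}$ on $[1,\infty)$, where
$$\Theta(s)=(t-1)\sum_j\binom q{2j}\frac{s^j}{2j+1},\qquad \Xi(s)=\sum_j\binom{q+1}{2j}s^j .$$
Since $\psi\in C^2$, the first assertions follow.

Let $q<2$, and consider first $[0,1]$. If $q\le1$, then $\Theta$ is nonincreasing. If $1<q<2$, its coefficients are positive, so $\chi'\le\chi'(1)=2(q-1)/q<1$.

On $[1,\infty)$ it suffices to show that $\Xi^{2/q}$ is strictly convex, since $\Xi(0)=1$. For $q\le1$ this holds because the coefficients of $\Xi$ are nonnegative. For $1<q<2$ the coefficients with $j\ge2$ are negative, and
$$\Xi(1)=2^q,\qquad \Xi'(1)=(q+1)2^{q-2},\qquad \Xi''(1)=(q+1)(q-2)2^{q-4}.$$
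Hence $(2/q-1)\Xi'^2+\Xi\Xi''$ is smallest at $1$, where it equals $4^{q-2}(q+1)(2-q)/q>0$.

Now let $q>2$ and $a=q/2$. It suffices to prove that $\Theta^{1/a}$ and $\Xi^{1/a}$ are strictly concave on $(0,1)$. Up to a factor, $\Theta$ and $\Xi$ are the hypergeometric functions $f={}_2F_1(-a,-\beta;c;s)$ with $(\beta,c)=(a-\frac12,\frac32)$ and $(a+\frac12,\frac12)$, respectively. Both $f$ and $f'$ are positive on $[0,1)$.

Put $z=af/f'-s$. Then $(f^{1/a})''=-f^{1/a}z'/(s+z)^2$, and the hypergeometric equation becomes
$$s(1-s)z'=s\,\ell(z)+z(c-\beta z),\qquad \ell(z)=a-1+c+(a-\beta-1)z .$$
Thus $z(0)=c/\beta$ and $(1+c)z'(0)=(a-1)(1+c/\beta)>0$. Suppose that $z'$ has a first zero in $(0,1)$. There $z>c/\beta$, so $\ell(z)>0$. Differentiating gives $s(1-s)z''=\ell(z)>0$ at that point, which is impossible. Hence $z'>0$. ∎

**Lemma 3.** Let $t\ne4$, and consider (M1) or (M2). If $b\ge b_2$, then $\kappa=b^{2/t}$. If $b_1<b<b_2$, the model is regular. If $b<b_1$, it is flat and $\kappa=t-1$. The model (M3) is regular for every $t>2$.

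Proof. Let $D_k$ denote $D$ with a trial value $k$ in place of $\kappa$. Then $\kappa$ is the least $k$ with $D_k\ge0$. In (M1) and (M2), the quotient in (4) tends to $t-1$ at $0$ and to $b^{2/t}$ at infinity. If $\kappa$ exceeds both limits, it is attained at some $x_*>0$.

*Model (M1).* Here $g(x)=(1+(t-1)x^2)^{t/2}+(b-1)|x|^t+O(x^4)$, so $\kappa>t-1$. Further,
$$D_k(\sqrt s,1)=(s+k)^{t/2}-\psi(s)-(b-1).$$
Its derivative has the sign of $k+s-\chi(s)$, and this function has positive derivative by Lemma 2.

For $k=b^{2/t}$ we have $D_k(0,1)=0$. So $D_k\ge0$ if and only if $k\ge\chi(0)$, that is, $b\ge b_2$. For $b<b_2$ the point $x_*$ therefore exists. The same monotonicity shows that it is unique and that the zero of $D$ there is exactly double.

*Model (M2).* Here
$$D_k(1,\sqrt{ps})=(1+kps)^{t/2}-1+p-p\psi(s).$$
This vanishes at $s=0$. Its derivative has the sign of the strictly convex function
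$$\lambda_k(s)=k^{2/q}(1+kps)-\chi(s).$$

For $k=t-1$ we have $\lambda_k(0)=0$, and $\lambda_k'(0)$ has the sign of $b_1-b$. If $b<b_1$, then $\lambda_k(s)\ge\lambda_k'(0)s$. This gives $D_k(1,x)>0$ for $x\ne0$ and, on letting $s\to\infty$, $k^{t/2}>b$. So the model is flat. If $b>b_1$, then $\kappa>t-1$.

For $k=b^{2/t}$, the function $\lambda_k$ decreases to $k^{2/q}-(t-1)$. If $b\ge b_2$, this limit is nonnegative, so $D_k\ge0$. If $b<b_2$, then $D_k(1,x)\to-\infty$, so $\kappa>b^{2/t}$.

For $b_1<b<b_2$ the point $x_*$ therefore exists. By Rolle's theorem, $\lambda_\kappa$ vanishes at $x_*^2/p$ and at a smaller positive point. Strict convexity makes these zeros simple and excludes any others. So the model is regular.

*Model (M3).* Let $A$ and $B$ be the two values of $z+xY$, each multiplied by the $t$th root of its probability. Then $\|z+xY\|^2=B^2N(A/B)$, where $N(s)=(1+|s|^t)^{2/t}$. The line $x=0$ corresponds to a point $s_0>0$ with $s_0\ne1$.

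Choose $P(s)=c_1(1+s^2)+c_2s$ tangent to $N$ at $s_0$. By symmetry it is also tangent at $1/s_0$. For $s>0$,
$$N'''(s)=2(t-1)(t-2)s^{t-3}(1+s^t)^{2/t-3}(1-s^t).$$
So $(P-N)''$ first decreases and then increases. By Rolle's theorem it has two zeros strictly between $s_0$ and $1/s_0$. Hence $P-N$ has exactly double zeros at these two points and is positive elsewhere on $[0,\infty)$.

In particular $c_1>1$. Since $N(s_0)\le1+s_0^2$, it follows that $c_2<0$, so $P>N$ on the negative axis. The quadratic form $B^2P(A/B)$ is tangent to $\|z+xY\|^2$ along $x=0$, so it equals $z^2+kx^2$ for some $k$. The second tangency gives $k=\kappa$ and regularity. ∎

Call a form $F$ of order $m$ in $n$ variables *$\eta$-extremal* if $[F]=1$, $F$ maximizes $\|F\|/[F]$ among such forms, and $J=\|F\|$ satisfies $\kappa^2J_{m-2}^2\le(1+\eta)J^2$. We use lower case letters for forms divided by $J$, so that $f=F/J$.

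For any form $G$ of order $m-l$, $l=1,2$, we then have
$$\kappa^l\|G/J\|^2\le(1+\eta)[G]^2.\tag{7}$$
For any form $G$ of order $m$ in the same $n$ variables, stationarity gives
$$\int|f|^{t-2}f\,G/J=\langle F,G\rangle,\tag{8}$$
where $\langle\cdot,\cdot\rangle$ is the scalar product of the coefficients.

In Lemmas 4–7, $o(1)$ denotes a quantity that tends to zero as $\eta\to0$ and $m\to\infty$, uniformly in everything except $t$ and the model. For functions it refers to the $L_t$ norm. We use the uniform convexity of $L_s$, $1<s<\infty$, and the uniform continuity of power maps between these spaces on bounded sets. A variable is *active* if it occurs in $F$.

**Lemma 4.** Let the model be regular or flat, and let $F$ be $\eta$-extremal. Write $F=F_0e+F_1Y$ with respect to an active variable, and put $r=(f_0^2+\kappa f_1^2)^{1/2}$. Then
$$[F_1]^2\le\kappa\|f_1\|^2\le(1+\eta)[F_1]^2,\qquad [F_1]^2=y+o(1),$$
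$$|f_1|/\|f_1\|=r+o(1),\qquad f_1=\xi f_0+o(1),$$
for some function $\xi$ with values in $Z$.

Proof. By maximality, $\|f_0\|^2\le[F_0]^2=1-[F_1]^2$. With (5) and (7), this gives the first two inequalities and
$$1\le\|r\|^2\le\|f_0\|^2+\kappa\|f_1\|^2\le1+\eta[F_1]^2 .$$
By Hölder's inequality,
$$\kappa\int r^{t-2}f_1^2=\|r\|^t-\int r^{t-2}f_0^2\ge\|r\|^{t-2}(1-\|f_0\|^2)\ge\frac{\kappa\|r\|^{t-2}\|f_1\|^2}{1+\eta}.$$
Uniform convexity of $L_{t/2}$ now yields $|f_1|/\|f_1\|=r+o(1)$.

Next,
$$\int r^{t-2}f_1^2\,W(f_0,f_1)=\|r\|^t-1=O(\eta)\|f_1\|^2 .$$
Since $W$ is bounded, it follows that $\int r^tW(f_0,f_1)=o(1)$. By compactness, for each $\delta>0$ there is $C_\delta$ such that
$$\min_{\xi\in Z}|x-\xi z|^t\le(\delta+C_\delta W(z,x))(z^2+\kappa x^2)^{t/2}.$$
Hence $f_1=\xi f_0+o(1)$. Together with $\|f_0\|^2+\kappa\|f_1\|^2=1+o(1)$, this gives $[F_1]^2=y+o(1)$. ∎

**Lemma 5.** Suppose that $|v|=|w|+o(1)$, $\|v\|=1+o(1)$ and $\|v+w\|^2+\|v-w\|^2\le4+o(1)$. Then $\min_\pm\|v\pm w\|=o(1)$.

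Proof. At each point, $|v+w|$ and $|v-w|$ are, in some order, $|v|+|w|$ and $\big||v|-|w|\big|$. So $\|v+w\|^t+\|v-w\|^t=2^t+o(1)$. Since $t>2$, the claim follows. ∎

**Lemma 6.** Let the model be regular, with $\eta$ small enough and $m$ large enough. Then every $\eta$-extremal form is a multiple of $S_{m,k}$, up to relabelling and, in (M1) and (M2), changes of sign of variables. Moreover, $m/k=y+o(1)$.

Proof. For two active variables write
$$F=F_{00}\,e\otimes e+F_{10}\,Y\otimes e+F_{01}\,e\otimes Y+F_{11}\,Y\otimes Y,$$
and put $w_\xi=e+\xi Y$.

*Step 1: approximate factorization.* By Lemma 4, for some $Z$-valued functions $\xi$ and $\xi'$,
$$f_{10}e+f_{11}Y=\xi(f_{00}e+f_{01}Y)+o(1),\qquad f_{01}e+f_{11}Y=\xi'(f_{00}e+f_{10}Y)+o(1).$$
Suppose that four numbers $z_{ij}$ satisfy these relations exactly on $\Omega$. Then $(z_{10},z_{11})=\xi_1(z_{00},z_{01})$ and $(z_{01},z_{11})=\xi_2(z_{00},z_{10})$ for some $\xi_1,\xi_2\in Z$. In (M3) this is immediate. In (M1) and (M2), square the relations. The vector $(e,Y)$ takes three pairwise nonproportional values, and a binary quadratic form vanishing at all three is zero.

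So the exact solutions form the cone $\{z_{00}(1,\xi_1,\xi_2,\xi_1\xi_2)\}$. By compactness and homogeneity, the distance from $z\in\mathbf R^4$ to this cone is at most $\delta|z|$ plus $C_\delta$ times the error in the two relations. Integrating over the remaining variables, we obtain
$$f=u\,w_{\xi_1}\otimes w_{\xi_2}+o(1),\qquad \|u\|=1-y+o(1),\tag{9}$$
where $u,\xi_1,\xi_2$ are functions of those variables.

*Step 2: alignment of signs.* In (M3) we already have $\xi_1=\xi_2$. In the other models, $[F_{00}]\ge\|f_{00}\|=1-y+o(1)$, while Lemma 4 gives $[F_{00}]^2+[F_{10}]^2=1-y+o(1)$. Hence $[F_{10}]^2\le y(1-y)+o(1)$, and likewise for $F_{01}$. By (7),
$$\kappa\|f_{10}+f_{01}\|^2+\kappa\|f_{10}-f_{01}\|^2\le4y(1-y)+o(1).$$
By (9), $\kappa\|f_{10}\|^2=y(1-y)+o(1)$ and $|f_{10}|=|f_{01}|+o(1)$. So Lemma 5 applies. After changing the sign of the second variable if necessary, $f_{10}=f_{01}+o(1)$. Then (9) holds with $\xi_1=\xi_2=\xi$.

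*Step 3: exact symmetry.* Put $F_-=(F_{10}-F_{01})/2$, $v=f_-(Y\otimes e-e\otimes Y)$ and $s=f-v$. Interchanging the two variables fixes $s$ and changes the sign of $v$. Hence $\int|s|^{t-2}sv=0$, and (8) gives
$$2[F_-]^2=\int|f|^{t-2}fv=(t-1)\int_0^1\!\!\int|s+\tau v|^{t-2}v^2\,d\tau.\tag{10}$$
Here $s+\tau v=u\,w_\xi\otimes w_\xi+o(1)$.

For $\xi\in Z$ we have $Y\otimes e-e\otimes Y=Y\otimes w_\xi-w_\xi\otimes Y$. Therefore
$$\Gamma:=\int|w_\xi\otimes w_\xi|^{t-2}(Y\otimes e-e\otimes Y)^2d\nu^2=2\Big(\frac{gg''}{t(t-1)}-\frac{g'^2}{t^2}\Big)(x_*).$$
At $x_*$, the function $g$ agrees to first order with $(1+\kappa x^2)^{t/2}$ and has a strictly smaller second derivative. Substituting gives
$$(t-1)\Gamma=2\theta\kappa(1-y)^{2-t}$$
with a constant $\theta<1$. Now (10), Hölder's inequality and (7) yield
$$2[F_-]^2\le\big((t-1)\Gamma\|u\|^{t-2}+o(1)\big)\|f_-\|^2\le(2\theta+o(1))[F_-]^2 .$$
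Hence $F_-=0$.

Fix one active variable. We can choose the signs of the others, independently of each other, so that $F$ is invariant under its transposition with each of them. These transpositions generate all permutations of the $k$ active variables. So $F$ is a multiple of $S_{m,k}$. Then $[F_1]^2=m/k$, and Lemma 4 gives $m/k=y+o(1)$. ∎

**Lemma 7.** Let $t>4$ and $b<b_1$, with $\eta$ small enough and $m$ large enough. If $j_{m-2}<(1+\eta)j_m$, then $J_m\le G_m$.

Proof. Here $\kappa=t-1$, and forms are polynomials in the $U_i$. For large $n$, a normalized maximizer $F$ in $n$ variables is $\eta$-extremal. Write $F_i$ and $F_{ik}$ for its partial derivatives, and let a hat denote normalization in $L_t$. By Lemma 4, for every active $i$,
$$\|f_i\|=o(1),\qquad |\hat f_i|=|f|+o(1),\qquad \kappa\|f_i\|^2=(1+o(1))[F_i]^2 .$$
By (7) and Lemma 5, $\hat f_k=\pm\hat f_i+o(1)$ for active $i$ and $k$. Let variable $1$ be active.

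*Step 1: a form of order $m-2$ close to $f$.* We have $\sum_{k\ne1}[F_{1k}]^2=(m-1)[F_1]^2$ and $\sum_k[F_k]^2=m$. So there is an active $k\ne1$ with
$$[F_{1k}]^2\ge(1-1/m)[F_1]^2[F_k]^2.\tag{11}$$

We use the zero-bias identity $E\,U\Phi(U)=E\Phi'(V)$, where $V$ is uniform on $[-p^{-1/2},p^{-1/2}]$. Apply it twice in (8), with $G=U_1U_kF_{1k}$. Let a star indicate that $U_1,U_k$ are replaced by independent copies of $V$. We get
$$[F_{1k}]^2=\kappa E|f^*|^{t-2}f_{1k}^2+\kappa(\kappa-1)E|f^*|^{t-4}f^*f_1^*f_k^*f_{1k}.$$
Here $f^*=f+o(1)$. The norms of $f_1^*-f_1$ and $f_k^*-f_k$ are $O(\|f_{1k}\|)$, and $\|f_{1k}\|\le\|f_1\|$. So removing the stars causes an error $o(1)\|f_{1k}\|(\|f_{1k}\|+\|f_1\|\|f_k\|)$.

Put
$$\Lambda=E|f|^{t-4}f\hat f_1\hat f_k\hat f_{1k}\le1,\qquad \rho=\kappa\|f_{1k}\|/[F_{1k}]\le\sqrt{1+\eta}.$$
The first term in the identity is at most $(1/\kappa+o(1))[F_{1k}]^2$. Therefore
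$$[F_{1k}]\le(\Lambda\rho+o(1))[F_1][F_k].$$
By (11), $\Lambda=1+o(1)$ and $\rho=1+o(1)$. For a suitable sign, $v=\pm\hat f_{1k}$ thus satisfies $E|f|^{t-2}fv=1+o(1)$. By uniform convexity, $v=f+o(1)$. The form $Jv$ has order $m-2$, does not contain $U_1$, and satisfies $[Jv]=\kappa+o(1)$.

*Step 2: replacing $U_1$ by many variables.* Write $f=f_0+U_1f_1$ and $\delta=\|f_1\|$. With an independent $\gamma$, put
$$\tilde f=f_0+\gamma f_1+\tfrac12(\gamma^2-1)\delta^2v .$$
In $N$ new variables, $(S_{1,N}/\sqrt N,\,S_{2,N}/N)$ converges in law to $(\gamma,(\gamma^2-1)/2)$. So $J\tilde f$ is a limit in law of forms of order $m$, and Fatou's lemma gives
$$E|\tilde f|^t\le(J_m/J)^t\big(1+(t\kappa^2/4+o(1))\delta^4\big).$$

Now expand $E|\tilde f|^t$ and $E|f|^t=1$ about $f_0$ to fourth order. The remainders are $O(\delta^{\min(t,5)})$, and the terms of order $\delta^2$ coincide. Using $f_0=f+o(1)$, $v=f+o(1)$ and $|\hat f_1|=|f|+o(1)$, we obtain
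$$E|\tilde f|^t=1+t(t-1)\Big(\frac14+\frac{t-2}2+\frac{(3-EU^4)(t-2)(t-3)}{24}+o(1)\Big)\delta^4 .$$
Consequently,
$$(J_m/J)^t\ge1+\Big(\frac{t(t-1)(t-2)}{24}\big(3(t-1)-(t-3)EU^4\big)+o(1)\Big)\delta^4 .$$
Since $EU^4=1/p$ and $b<b_1$, the coefficient of $\delta^4$ is bounded below by a positive constant.

*Step 3: passage to Gaussian variables.* Fix $m$ and let $n\to\infty$. Then $J\to J_m$, so $\max_i[F_i]\to0$ by Step 2. Replace the $U_i$ one by one by independent normal r.v.'s, as in Lindeberg's method (cf. Mossel et al. (2010)). By Taylor's formula, Hölder's inequality and Theorem 1, this changes $E|F|^t$ by at most
$$C\sum_i[F_i]^3\le Cm\max_i[F_i],\qquad C=C(m,t,b).$$
The resulting form lies in the $m$th Wiener chaos and has variance one. Hence $J_m\le G_m$. ∎

## 4. Proofs of the theorems

We use the following result of Larsson-Cohn (2002). For $t>2$ there is $c(t)>0$ such that
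$$\|h_m(\gamma)\|_t\sim c(t)\,m^{-1/4}(t-1)^{m/2},\qquad m\to\infty.\tag{12}$$

**Proof of Theorem 4.** By density, it suffices to consider the chaos on $\mathbf R^n$. Let $F$ maximize $\|F\|_t$ there, subject to $\|F\|_2=1$. Then
$$E|F|^{t-2}FG=E|F|^t\,E(FG)$$
for every $G$ in this chaos. Let $F_u$ be the derivative of $F$ along $u\in\mathbf R^n$. The polynomial $G=\langle x,u\rangle F_u-F_{uu}$ lies in the $m$th chaos. Gaussian integration by parts gives
$$(t-1)E|F|^{t-2}F_u^2=E|F|^t\,EF_u^2.\tag{13}$$

If the $F_u$ span a one-dimensional space, then $F$ depends on a single linear functional. It is then distributed as $\pm h_m(\gamma)$.

Otherwise choose $u,v$ so that $F_u,F_v$ are orthonormal in $L_2$, and put $R=(F_u^2+F_v^2)^{1/2}$. By (13) and Hölder's inequality,
$$2\|F\|_t^2\le(t-1)\|R\|_t^2.$$
Each $F_u\cos\theta+F_v\sin\theta$ is a unit vector in the chaos of order $m-1$. Averaging its $t$th absolute moment over $\theta$ gives $\frac12c_t\|R\|_t^2\le G_{m-1}^2$. This proves (3).

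Put $\rho_m=G_m/\|h_m(\gamma)\|_t\ge1$. By (3) and (12), there is $\theta<1$ such that $\rho_m\le\max(1,\theta\rho_{m-1})$ for large $m$. Hence $\rho_m=1$ for all large $m$. ∎

**Proofs of Theorems 2 and 5.** If $b\ge b_2$, then $J_m^t\le\kappa^{mt/2}=b^m$ by Lemma 3. Equality holds for $S_{m,m}$. This proves (iii).

Let $b<b_1$. As $n\to\infty$, $\binom nm^{-1/2}S_{m,n}(U)$ converges in law to $h_m(\gamma)$ (Rubin and Vitale (1980)). So
$$E|h_m(\gamma)|^t\le\sup_nB_{m,n}(t,b)\le J_m^t.$$
Put $\rho_m=J_m/\|h_m(\gamma)\|_t$, and fix $\eta$ as in Lemma 7. For large $m$, Lemma 7 and Theorem 4 show that either $\rho_m=1$ or $j_m\le j_{m-2}/(1+\eta)$. By (12), $\rho_m\le\max(1,\theta\rho_{m-2})$ for some $\theta<1$ and all large $m$. This proves (i).

It remains to treat a regular model, which covers (ii) and Theorem 5. Fix $\eta$ as in Lemma 6. Take it so small that the ratio $m/k$ in that lemma stays in a compact subset of $(0,1)$ for large $m$. Call $m$ *good* if $j_{m-2}<(1+\eta)j_m$.

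If $m$ is large and good, then for all large $n$ the normalized maximizers in $n$ variables are $\eta$-extremal. By Lemma 6 they involve boundedly many variables. Hence $J_m$ is attained, and only by the forms described in that lemma. We must show that all large $m$ are good.

For $x\ne0$ and an integer $k\ge1$, let $\pi_l$ be the binomial probabilities with parameters $k$ and $\kappa x^2/(1+\kappa x^2)$. By the definition of $j_l$,
$$\sigma_l:=|x|^l\|S_{l,k}\|(1+\kappa x^2)^{-k/2}\le\sqrt{j_l\pi_l},\tag{14}$$
with equality when $S_{l,k}$ attains $J_l$.

First take $x=x_*$ and $k=\lceil2m/y\rceil$. The function $(e+x_*Y)^{\otimes k}=\sum_lx_*^lS_{l,k}$ has norm $(1+\kappa x_*^2)^{k/2}$. Hence
$$1\le\sum_l\sigma_l\le\sum_{l<m}\sqrt{\pi_l}+\sqrt{j_m}\sum_l\sqrt{\pi_l}.$$
The first sum on the right tends to zero exponentially. The second is $O(k^{1/4})$, by the Cauchy–Schwarz inequality with weights $1+(l-ky)^2/k$. Thus
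$$j_m\ge c\,m^{-1/2}.\tag{15}$$
In particular, there are infinitely many good $m$ of each parity.

Now let $m$ be large and good, and let $S_{m,k}$ attain $J_m$. Choose $x>0$ with $\kappa x^2/(1+\kappa x^2)=m/k$. Then $x$ stays in a compact subset of $(0,\infty)$, $\pi_m\asymp k^{-1/2}$ and $\pi_{m+2}\le\pi_m$.

The quantity
$$\|e+x\exp(i\theta)Y\|^2=\|e^2+x^2Y^2+2xeY\cos\theta\|_{t/2}$$
is a convex function of $\cos\theta$. It is at most $1+\kappa x^2$ when $\cos\theta=\pm1$. It is at most $1+\|Y\|^2x^2<1+\kappa x^2$ when $\cos\theta=0$. So it is at most $(1+\kappa x^2)(1-c\sin^2\theta)$ for some $c>0$.

Apply Cauchy's formula to the polynomial $\zeta\mapsto(e+\zeta xY)^{\otimes k}$ on the unit circle. Minkowski's inequality gives
$$\sigma_m\le\frac1{2\pi}\int_0^{2\pi}(1-c\sin^2\theta)^{k/2}d\theta\le\frac C{\sqrt k},$$
$$|\sigma_{m+2}-\sigma_m|\le\frac1{\pi}\int_0^{2\pi}|\sin\theta|(1-c\sin^2\theta)^{k/2}d\theta\le\frac Ck .$$
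Together with (14) and (15), these estimates yield
$$j_m\le Cm^{-1/2},\qquad \sqrt{j_{m+2}}\ge\sqrt{j_m}-Cm^{-3/4}\ge(1-C'm^{-1/2})\sqrt{j_m}.$$
So $m+2$ is good. By induction all large $m$ are good, and $j_{m-2}/j_m\to1$.

Lemma 6 now applies with $\eta\to0$ and gives $m/k\to y$. Also $J_m\asymp m^{-1/4}\kappa^{m/2}$. This proves Theorem 5 and, by Lemma 1, part (ii) of Theorem 2. ∎

**Proof of Theorem 3.** Consider first a Rademacher form $F(\varepsilon)$ of order $m$. Let $|T|=2l$. The coefficient of $\prod_{i\in T}\varepsilon_i$ in $F(\varepsilon)^2$ is
$$\sum_{(A,B)}\sum_Ca_{A\cup C}\,a_{B\cup C}.$$
Here $(A,B)$ runs over the $\binom{2l}l$ ordered splittings of $T$ into equal halves, and $C$ runs over the $(m-l)$-sets disjoint from $T$.

Apply the Cauchy–Schwarz inequality to the outer sum, and then the inequality $2uv\le u^2+v^2$. This gives
$$EF(\varepsilon)^4\le\sum_l\binom{2l}l\sum_{A,B,C,C'}a_{A\cup C}^2\,a_{B\cup C'}^2,$$
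where $A,B$ are disjoint $l$-sets and $C,C'$ are $(m-l)$-sets disjoint from $A\cup B$. Given $I=A\cup C$ and $I'=B\cup C'$, the possible choices are exactly $A\subset I\setminus I'$ and $B\subset I'\setminus I$. Hence
$$EF(\varepsilon)^4\le\sum_{I,I'}a_I^2a_{I'}^2\,\mu_{|I\setminus I'|}.\tag{16}$$

In (M1),
$$\|F\|^4=\sum_L(b-1)^{|L|}E(\partial_LF(\varepsilon))^4,$$
where $\partial_L$ is the mixed derivative in the variables of $L$. Applying (16) to each term, we obtain
$$\|F\|^4\le\sum_{I,I'}a_I^2a_{I'}^2\,b^{|I\cap I'|}\mu_{m-|I\cap I'|}.\tag{17}$$

We have $\mu_d=E|\zeta_1+\zeta_2+\zeta_3|^{2d}$, where the $\zeta_i$ are independent and uniform on the unit circle. So $\mu_d$ is log-convex in $d$, and $b^{m-d}\mu_d\le\max(b^m,\mu_m)$. This proves the upper bound.

For $F=S_{m,n}$, every step leading to (17) is an equality. Thus $B_{m,m}(4,b)=b^m$, and $B_{m,n}(4,b)\to\mu_m$ as $n\to\infty$. ∎

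## References

Aaronson, J. (2018). Functions with large additive energy supported on a Hamming sphere. Preprint.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.

Chen, X., Hu, H., Hu, Y., Li, J., Wang, W. and Yang, L. (2027). The completion of the exact Rosenthal bound and the transition at the fourth moment. arXiv:2612.42521.

de la Peña, V. H., Ibragimov, R. and Sharakhmetov, Sh. (2003). On extremal distributions and sharp $L_p$-bounds for sums of multilinear forms. *Ann. Probab.* **31**, 630–675.

Figiel, T., Hitczenko, P., Johnson, W. B., Schechtman, G. and Zinn, J. (1997). Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities. *Trans. Amer. Math. Soc.* **349**.

Galatan, A. (2026). Sharp moment comparisons for Gaussian chaoses. arXiv:2612.29892.

Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.* **70**.

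Ibragimov, R. and Sharakhmetov, Sh. (1997). On an exact constant for the Rosenthal inequality. *Theory Probab. Appl.* **42**.

Ibragimov, R., Sharakhmetov, Sh. and Cecen, A. (1999). Exact estimates for moments of random bilinear forms. arXiv:math/9909111.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kirshner, N. and Samorodnitsky, A. (2021). A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres. *IEEE Trans. Inform. Theory* **67**.

Kwapień, S. and Woyczyński, W. (1992). *Random Series and Stochastic Integrals: Single and Multiple.* Birkhäuser.

Larsson-Cohn, L. (2002). $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. *Ark. Mat.* **40**.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171**.

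O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Pinelis, I. (2015). Exact Rosenthal-type bounds. *Ann. Probab.* **43**, 2511–2544.

Rubin, H. and Vitale, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* **8**.

Utev, S. A. (1985). Extremal problems in moment inequalities. In *Limit Theorems of Probability Theory*, Trudy Inst. Mat. **5**. Nauka, Novosibirsk.
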